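# Necessary and sufficient conditions for conditional limits of $W_p$ scale mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $W_p$ scale mixture random vector with an invertible block triangular matrix, whose radius or splitting variable $W_p$ has a continuous distribution. We condition on the norm of one block exceeding a high level. The residual of the other block admits the Kotz approximation, under some scaling, if and only if the radius is in the Gumbel max-domain of attraction and the tail of $W_p$ is regularly varying at 1 with positive index. We also determine all non-degenerate scaling limits of the norm of the residual, together with their domains of attraction. For conditioning on an exact value, we keep Hashorva's assumptions on the density of $W_p$ and consider scales of smaller order than the level. The Kotz approximation is then equivalent to the Gumbel condition together with a local condition, which cannot be omitted in general.

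## 1. Introduction

Let $(X,Y)=R(\cos\Theta,\sin\Theta)$, where the angle $\Theta$ is uniform and independent of the radius $R\sim F$. Berman (1983) proved that $Y$ given $X>u$, suitably scaled, is asymptotically Gaussian when $F$ is in the Gumbel max-domain of attraction. The Weibull and Fréchet cases are treated in Berman (1992).

Hashorva (2008) replaced $|\cos\Theta|$ by a general splitting variable $W_p$ and allowed any dimension. His main result, Theorem 3.1, gives a Kotz limit under three hypotheses: $F$ is in the Gumbel domain, $W_p$ has a density that is regularly varying at 1, and this density has a power bound away from 1.

Related limit theorems for bivariate polar vectors, including more general curves, are due to Hashorva (2009), Fougères and Soulier (2010) and Barbe and Seifert (2013). Seifert (2016) relaxes the independence of radius and angle. These papers give sufficient conditions, assuming both a domain of attraction for the radius and regularity of the angular law. The closest converse known to us is that of Hashorva and Pakes (2010): for a beta variable $B$, the product $RB$ is in the Gumbel domain exactly when $R$ is. There the angular law is prescribed, and the hypothesis concerns a marginal tail.

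We show that in the $W_p$ model the conditional limit itself forces the regularity of both factors. Under Assumption A below, our contributions are the following.

a) For conditioning on an exceedance, we give a necessary and sufficient condition for the Kotz approximation. Nothing is assumed about the two tails, the scaling function, or the tail of the conditioning variable.

b) In the same generality, we prove that scaling produces only three families of non-degenerate limits, and we find the exact domain of attraction of each.

c) For conditioning on an exact value, with Hashorva's density assumptions and scales of smaller order than the level, we again give a necessary and sufficient condition. It shows that his Theorem 3.1 a) needs an additional hypothesis when the density is unbounded near 1.

Section 2 describes the model. Section 3 treats the Kotz approximation and Section 4 the remaining limits. All proofs are in Section 5.

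## 2. Preliminaries

Let $I,J$ partition $\{1,\dots,d\}$ into non-empty sets, and let $p\in(0,\infty)$. Let $R\sim F$, $W_p\sim G$, $\mathbf U_I$ and $\mathbf U_J$ be independent, with $R>0$, $W_p\in[0,1]$ and $\|\mathbf U_I\|_I=\|\mathbf U_J\|_J=1$ for two given norms. Put $W=(1-W_p^p)^{1/p}$. As in Hashorva's theorem, the matrix $A$ satisfies $A_{JI}=0$, so the $W_p$ scale mixture vector $\mathbf X$ is given by
$$\mathbf X_I=RW A_{II}\mathbf U_I+RW_pA_{IJ}\mathbf U_J,\qquad \mathbf X_J=RW_pA_{JJ}\mathbf U_J .$$

**Assumption A.** The matrices $A_{II}$ and $A_{JJ}$ are invertible, $P(W_p>0)>0$, and at least one of $F$ and $G$ is continuous.

Define
$$N:=\|A_{JJ}^{-1}\mathbf X_J\|_J=RW_p,\qquad T:=RW,\qquad \mathbf D:=\mathbf X_I-A_{IJ}A_{JJ}^{-1}\mathbf X_J=TA_{II}\mathbf U_I .$$
The upper endpoints of $R$ and $N$ are denoted by $x_F$ and $x_N$. A bar denotes a survivor function and $\Rightarrow$ denotes weak convergence. For a measure $\mu$, we write $\mu(c\,\cdot)$ for $B\mapsto\mu(cB)$. The variable $\mathcal R_\alpha>0$ is independent of $\mathbf U_I$, and $\mathcal R_\alpha^p\sim Gamma(\alpha,1/p)$, where the second parameter is the rate.

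We write $f\in RV_\alpha$ if $f(rs)/f(s)\to r^\alpha$ as $s\downarrow0$ for all $r>0$. From Bingham et al. (1987, Sections 1.4 and 1.5) we use the uniform convergence theorem, Potter's bounds and the characterisation theorem. The last says that a positive measurable $f$ is regularly varying if $f(rs)/f(s)$ has a positive finite limit for all $r$ in a set of positive measure.

We also use convergence of types for non-negative variables. If $Y_n\Rightarrow Y$ and $Y_n/c_n\Rightarrow Z$, and neither limit is almost surely zero, then $c_n\to c\in(0,\infty)$ and $Y\overset d=cZ$.

Finally, $F\in MDA(\Lambda,w)$ means that $\overline F(u+y/w(u))/\overline F(u)\to e^{-y}$ as $u\uparrow x_F$, for all real $y$. In that case $uw(u)\to\infty$, and we set
$$h_0(u):=(u^{1-p}w(u))^{1/p}.$$

## 3. Kotz Approximation

**Theorem 3.1.** *Suppose that Assumption A holds, and let $\alpha\in(0,\infty)$. The following are equivalent.*

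*(i) For some positive function $h$,*
$$\big(h(u)\mathbf D\mid N>u\big)\Rightarrow A_{II}\mathcal R_\alpha\mathbf U_I,\qquad u\uparrow x_N .$$

*(ii) $F\in MDA(\Lambda,w)$ for some $w$, and*
$$\overline G(1-\cdot)\in RV_\alpha. \tag{3.1}$$

*In that case $x_N=x_F$, $h\sim h_0$, and*
$$\big((h_0(u)\mathbf D,\ w(u)(N-u))\mid N>u\big)\Rightarrow(A_{II}\mathcal R_\alpha\mathbf U_I,\ \mathcal E), \tag{3.2}$$
*where $\mathcal E$ is unit exponential and independent of $(\mathcal R_\alpha,\mathbf U_I)$.*

**Remarks.** (a) Let $J=\{d\}$, $\|\cdot\|_J=|\cdot|$, $A_{JJ}=1$ and $P(U_d=1)>0$. Then $\{X_d>u\}=\{N>u,U_d=1\}$, and on this event $\mathbf X_I-uA_{IJ}=\mathbf D+(N-u)A_{IJ}$. Since $h_0/w=(uw)^{1/p-1}$, relation (3.2) yields Theorem 3.1 b) of Hashorva (2008) without any assumption on a density. This direction does not use the invertibility of $A_{II}$.

(b) The new part is that (i) implies (ii). The other direction is a variant of the computation of product tails in Hashorva et al. (2010, Theorem 3.1).

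(c) Taking $p=2$ and $W_p=|\cos\Theta|$ shows that the Gumbel condition in Berman's theorem is necessary.

We turn to conditioning on an exact value. Suppose that $G$ has a density $g$ satisfying Hashorva's conditions: for some $\alpha>0$, and for every $\varepsilon\in(0,1)$ with suitable constants $c_\varepsilon,\gamma_\varepsilon$,
$$g(1-\cdot)\in RV_{\alpha-1},\qquad g(x)\le c_\varepsilon x^{\gamma_\varepsilon}\quad(0<x<\varepsilon). \tag{3.3}$$
The conditional law of $T$ given $N=u$ is that of $T_u$, where
$$P(T_u>z)=\frac{\int_{r>(u^p+z^p)^{1/p}}g(u/r)r^{-1}\,dF(r)}{\int_{r>u}g(u/r)r^{-1}\,dF(r)} .$$
We say that $T_u$ is defined when the denominator is positive and finite. With $T_u$ independent of $\mathbf U_I$, the vector $T_uA_{II}\mathbf U_I$ represents $\mathbf D$ given a value of $\mathbf X_J$ for which $N=u$.

**Theorem 3.2.** *Under Assumption A and (3.3), the following are equivalent.*

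*(i) $T_u$ is defined for all $u$ near $x_F$, and $h(u)T_u\Rightarrow\mathcal R_\alpha$ as $u\uparrow x_F$ for some positive function $h$ with $uh(u)\to\infty$.*

*(ii) $F\in MDA(\Lambda,w)$ for some $w$, and*
$$\lim_{\varepsilon\downarrow0}\limsup_{u\uparrow x_F}\frac{\int_{(u,u+\varepsilon/w(u)]}g(u/r)\,dF(r)}{g\big(1-1/(uw(u))\big)\overline F(u)}=0. \tag{3.4}$$

*In that case $h\sim h_0$.*

Suppose that $g(1-s')\le Cg(1-s)$ for all small $s'\le s$, as happens whenever $\alpha>1$. Then the upper limit in (3.4) is at most $C(1-e^{-\varepsilon})$, so (3.4) follows from the Gumbel condition. This is not so in general.

**Example 1.** Let $g$ satisfy (3.3) and be unbounded near 1. This covers every $\alpha<1$, including the bivariate spherical case. Let $F$ be an equal mixture of the unit exponential law and a law with masses $ce^{-j^2}$ at $j=1,2,\dots$. Then $F\in MDA(\Lambda,1)$. We can choose $u_j\in(j-1/j,j)$ such that
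$$g(u_j/j)e^{-j^2}>j\,g(1-1/u_j)\overline F(u_j).$$
So (3.4) fails, and the Kotz approximation with scaling $h_0$ does not hold for conditioning on exact values. Theorem 3.1 a) of Hashorva (2008) therefore needs (3.4) as a further hypothesis.

## 4. Regularly Varying $\overline F$ and the Class of All Limits

Since $\mathbf D=TA_{II}\mathbf U_I$ and $T=\|A_{II}^{-1}\mathbf D\|_I$, scaling limits of $\mathbf D$ correspond exactly to scaling limits of $T$.

**Theorem 4.1.** *Suppose that Assumption A holds. There exist a positive function $h$ and a non-degenerate random variable $\mathcal R$ such that*
$$\big(h(u)T\mid N>u\big)\Rightarrow\mathcal R,\qquad u\uparrow x_N, \tag{4.1}$$
*if and only if one of the following holds.*

*a) $F\in MDA(\Lambda,w)$, and (3.1) holds for some $\alpha>0$. Here $h=h_0$ and $\mathcal R=\mathcal R_\alpha$.*

*b) $x_F<\infty$, $\overline F(x_F-\cdot)\in RV_\gamma$ for some $\gamma\ge0$, and (3.1) holds for some $\alpha>0$. Here $h(u)=(x_F^p-u^p)^{-1/p}$ and $\mathcal R^p\sim Beta(\alpha,\gamma+1)$.*

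*c) $\overline F$ is regularly varying at infinity with index $-\gamma<0$, and $P(0<W_p<1)>0$. Here $h(u)=1/u$, and $\mathcal R$ has the Pareto mixture law*
$$P(\mathcal R>y)=\frac{E\{\min(W_p,W/y)^\gamma\}}{E\{W_p^\gamma\}},\qquad y>0 .$$

*In each case $h$ and the law of $\mathcal R$ are unique up to a common scale factor and asymptotic equivalence of $h$.*

**Example 2.** Let $\overline G(1-s)=s(2+\sin\ln s)/2$ for $0<s\le1$. The density of $G$ is smooth on $(0,1)$ and bounded away from $0$ and $\infty$, but (3.1) fails. Hence no radius outside the Fréchet domain gives a non-degenerate limit, whatever the scaling.

**Example 3.** The continuity requirement cannot be removed from Theorem 4.1. Take $R=1$ and $P(W^p=2^{-j})=2^{-j}$ for $j\ge1$. Given $N>u$, the variable $T^p$ is distributed as $W^p$ times a power of 2. So (4.1) holds with a discrete limit.

## 5. Proofs

We prove three lemmas and then the theorems. The letters $c,C$ denote positive constants that may change from line to line.

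Since $N>u$ forces $W_p>0$, we may condition on $W_p>0$ throughout. This changes none of the statements. Put
$$S=R^p,\qquad V=W_p^{-p}-1,\qquad \xi=N^p=\frac S{1+V},\qquad \eta=T^p=\xi V=S-\xi .$$
Let $\Phi(t)=P(S>t)$, $H(t)=P(\xi>t)$, $P_t=P(\,\cdot\mid\xi>t)$ and $t_*=x_N^p$. By Assumption A, $H$ is continuous. With $a(t)=h(t^{1/p})^{-p}$, relation (4.1) reads
$$\eta/a(t)\Rightarrow Z\quad\text{under }P_t,\quad t\uparrow t_*, \tag{5.1}$$
where the law $\nu$ of $Z=\mathcal R^p$ is non-degenerate.

We also use $\sigma=\ln S$ and $\zeta=\ln(1+V)$, with
$$M(x)=P(\sigma>x),\qquad L(z)=P(\zeta\le z),\qquad \omega=p\ln x_F .$$
Condition (3.1) is equivalent to $L\in RV_\alpha$. Likewise $\overline F(x_F-\cdot)\in RV_\gamma$ is equivalent to $M(\omega-\cdot)\in RV_\gamma$. With $b(p\ln u)=p/(uw(u))$, the condition $F\in MDA(\Lambda,w)$ is equivalent to
$$b(x)\to0,\qquad M(x+yb(x))/M(x)\to e^{-y}\quad(y\in\mathbb R),\qquad x\uparrow\omega. \tag{5.2}$$
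Under (5.2), the von Mises representation gives the following bound (see Davis and Resnick (1988, Proposition 1.1)). For every $n$, and all $x$ near $\omega$,
$$M(x+yb(x))\le C_n(1+y)^{-n}M(x),\qquad y\ge0 . \tag{5.3}$$

**Lemma 5.1.** *If (5.1) holds, then $a$ can be chosen continuous near $t_*$. With $b(t)=a(t)/t$, one of the following holds.*

*(a) $b(t)\to0$. In this case $P(0<V<v)>0$ for all $v>0$, all positive moments of $S$ are finite, and $\xi/t\to1$ in $P_t$-probability.*

*(b) $t_*=\infty$, $\limsup b(t)>0$, and for some $c,\rho>0$,*
$$\bar\nu(y)\ge cy^{-\rho},\qquad y\ge1. \tag{5.4}$$

*Proof.* Let $\chi(y)=y/(1+y)$. By (5.1) and strict monotonicity, for $t$ near $t_*$ the equation $E_t\chi(\eta/s)=E\chi(Z)$ has a unique root $s$, and $s\sim a(t)$. The root is continuous in $t$, because $P_t$ is continuous in total variation. We take it as $a(t)$.

Let $v_0$ be the lower endpoint of $V$. If $t_*<\infty$, then $\xi\to t_*$ and $V\to v_0$ under $P_t$. Non-degeneracy forces $v_0=0$ and $b(t)\to0$.

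Now suppose that $t_*=\infty$ and (5.4) fails. We show that again $b(t)\to0$. First, for each $\delta\in(0,1)$,
$$\limsup_{t\to\infty}\ \sup\{a(t')/a(t):\ t'\ge t,\ H(t')\ge\delta H(t)\}\le1. \tag{5.5}$$
Indeed, $P_t\ge\delta P_{t'}$ for such pairs. If $a(t')/a(t)\ge r>1$ along a sequence, then $\bar\nu(ry)\ge\delta\bar\nu(y)$ at continuity points, hence for all $y>0$. Iterating gives (5.4).

Second, if $t_n\to\infty$ and $b(t_n)\ge\varepsilon>0$, then $\xi/t_n$ cannot tend to 1 under $P_{t_n}$. If it did, then for $v>v'>v_0$,
$$P_{t_n}(V>v)\le\frac{\Phi(t_n(1+v))}{H(t_n)}\le\frac{H(t_n(1+v)/(1+v'))}{H(t_n)P(V\le v')}\to0 .$$
Thus $\eta/a(t_n)-v_0/b(t_n)\to0$ in probability, contradicting non-degeneracy.

So for each $\varepsilon>0$ there are $r>1$ and $\delta>0$ such that $H(rt)\ge\delta H(t)$ for all large $t$ with $b(t)\ge\varepsilon$. By (5.5), all large such $t$ satisfy
$$b(rt)\le r^{-1/2}b(t),\qquad \sup_{[t,rt]}b\le2b(t).$$
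The first inequality shows that $b<\varepsilon$ at arbitrarily large points. Suppose that $b(t')>2\varepsilon$ at some $t'$ beyond such a point, and take the last $t<t'$ with $b(t)=\varepsilon$. The first inequality gives $t'<rt$, which contradicts the second. Hence $b(t)\to0$.

It remains to derive the assertions in (a) from $b(t)\to0$. Under $P_t$ we have $V\le\eta/t\to0$ in probability, while $\liminf P_t(V>0)\ge P(Z>0)>0$. So $V$ charges every interval $(0,v)$. The other assertions are clear if $t_*<\infty$. Otherwise, given $v>0$, choose $v'>0$ with $P(v'<V\le v)>0$. Then
$$\Phi(t(1+v))P(v'<V\le v)\le H(t)P_t(V>v')=o(\Phi(t)).$$
Thus $\Phi$ is rapidly varying, and so is $H(t)=E\Phi(t(1+V))$. Both assertions follow. $\square$

The next lemma handles case (a). Its first step uses exponential tilting; see Balkema et al. (1999) for limit laws of tilted families. Its last step leads to a functional equation of the residual lifetime type studied by Balkema and de Haan (1974).

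For $x<\omega$ put $K(x)=P(\sigma-\zeta>x)$. The law of $\zeta$ given $\sigma-\zeta>x$ is
$$\nu_x(dz)=M(x+z)L(dz)/K(x).$$

**Lemma 5.2.** *Suppose that $L(z)>0$ for all $z>0$ and $Ee^{\lambda\sigma}<\infty$ for all $\lambda>0$. Suppose also that $\nu_x(b(x)\,\cdot)\Rightarrow\nu$ as $x\uparrow\omega$, where $\nu$ is non-degenerate and $b$ is positive, continuous and tends to $0$. Then $L\in RV_\alpha$ for some $\alpha>0$. Moreover, either (5.2) holds for a constant multiple of $b$, or $\omega<\infty$ and $M(\omega-\cdot)\in RV_\gamma$ for some $\gamma\ge0$.*

*Proof.* **Step 1: a doubling bound for $L$.** Since $\int_{-\infty}^\omega\lambda e^{\lambda x}M(x+z)\,dx=e^{-\lambda z}Ee^{\lambda\sigma}$, we have
$$L_\lambda(dz):=\frac{e^{-\lambda z}L(dz)}{Ee^{-\lambda\zeta}}=\int\nu_x(dz)\,\pi_\lambda(dx),\qquad \pi_\lambda(dx):=\frac{\lambda e^{\lambda x}K(x)\,dx}{Ee^{\lambda(\sigma-\zeta)}} .$$
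For $x_1<x_2<\omega$, the probability $\pi_\lambda((-\infty,x_1])$ is at most $e^{\lambda(x_1-x_2)}/K(x_2)$. It therefore tends to $0$ as $\lambda\to\infty$.

By non-degeneracy, there are $0<y_1<y_2$ such that, for $x$ near $\omega$, the measure $\nu_x$ gives mass at least $c$ to each of $[0,y_1b(x)]$ and $[y_2b(x),\infty)$. Every $m>0$ is at distance at least $m(y_2-y_1)/(y_2+y_1)$ from one of these sets. Hence
$$\int(z-m)^2\nu_x(dz)\ge cm^2\qquad\text{for all }m>0 .$$

Let $m(\lambda)>0$ be the mean of $L_\lambda$. The variance of $L_\lambda$ is $-m'(\lambda)$, so $-m'(\lambda)\ge cm(\lambda)^2$ for large $\lambda$. Integration gives $m(\lambda)\le C/\lambda$. By Markov's inequality $L_\lambda([0,2C/\lambda])\ge1/2$, and therefore
$$L(2C/\lambda)\ge\tfrac12Ee^{-\lambda\zeta}\ge\tfrac12e^{-4C}L(4C/\lambda).$$
So there is a constant $C_0$ such that
$$L(2z)\le C_0L(z),\qquad z>0 . \tag{5.6}$$

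**Step 2: regular variation of $L$.** Since $M$ is non-increasing,
$$\frac{\nu_x([0,rz])}{\nu_x([0,z])}\le\frac{L(rz)}{L(z)},\qquad r>1,\ z>0 . \tag{5.7}$$
With (5.6) this gives $\nu([0,2y))\le C_0\nu([0,y])$. Hence $\nu([0,y])>0$ for all $y>0$, and we can define the non-decreasing function
$$n(r)=\sup_{y>0}\frac{\nu([0,ry))}{\nu([0,y])},\qquad r>1 .$$
We claim that
$$n(r)\le\liminf_{z\downarrow0}\frac{L(rz)}{L(z)}\le\limsup_{z\downarrow0}\frac{L(rz)}{L(z)}\le n(r+). \tag{5.8}$$

For the first inequality, fix $y>0$. By continuity of $b$ we can choose $x=x(z)\to\omega$ with $b(x)=z/y$. Now apply (5.7) and the portmanteau theorem.

For the last inequality, fix $\varepsilon>0$ and put $\theta=\varepsilon/z$. The function $e^{\theta x}P(\sigma\ge x)$ is upper semicontinuous and vanishes at $\pm\infty$. It therefore has a maximiser $x_\theta$. Since $e^{\theta x_1}<e^{\theta x_2}M(x_2)$ for $x_1<x_2<\omega$ and large $\theta$, we have $x_\theta\to\omega$.

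Put $x=x_\theta-2rz$ and $p_\theta=P(\sigma\ge x_\theta)$. Then
$$M(x+v)\ge p_\theta\quad(0\le v\le rz),\qquad M(x+v)\le p_\theta e^{2r\varepsilon-\varepsilon v/z}\quad(v\ge0).$$
In particular $K(x)\ge p_\theta L(z)$, and
$$\nu_x(dv)\le e^{2r\varepsilon-\varepsilon v/z}\frac{L(dv)}{L(z)},\qquad \frac{L(rz)}{L(z)}\le e^{2r\varepsilon}\frac{\nu_x([0,rz])}{\nu_x([0,z])}. \tag{5.9}$$
By (5.6), $\nu_x((2^jz,2^{j+1}z])\le e^{2r\varepsilon-\varepsilon2^j}C_0^{j+1}$. So the laws $\nu_x(z\,\cdot)$ are tight. As $\nu\ne\delta_0$, the ratio $b(x)/z$ stays bounded.

Along any subsequence with $z/b(x)\to y\in(0,\infty)$, the last quotient in (5.9) has upper limit at most $\nu([0,ry])/\nu([0,y))\le n(r+)$. If $z/b(x)\to\infty$, the quotient tends to $1\le n(r+)$. Letting $\varepsilon\downarrow0$ proves (5.8).

By (5.6) and (5.8), $L(rz)/L(z)$ has a limit in $[1,\infty)$ for all but countably many $r>1$. Hence $L\in RV_\alpha$ for some $\alpha\ge0$. If $\alpha=0$, then $n\equiv1$, which forces $\nu=\delta_0$. So $\alpha>0$.

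**Step 3: the form of $\nu$.** Use the points $x$ of (5.9) with $r=2$ and $\varepsilon=1$, along a subsequence on which $b(x)/z\to c_0\ge0$. In the limit, for $Z\sim\nu$, the law of $c_0Z$ is dominated on $[0,\infty)$ by $e^{4-y}\alpha y^{\alpha-1}dy$. Thus $c_0>0$, and
$$\nu(dy)\le Ce^{-cy}y^{\alpha-1}dy\quad\text{on }[0,\infty). \tag{5.10}$$

For general $x$, write $b=b(x)$ and $\varphi_x(y)=M(x+by)L(b)/K(x)$. These functions are non-increasing and satisfy $\varphi_x(y)\le L(b)/L(by)$. Also
$$\nu_x(b\,dy)=\varphi_x(y)L(b\,dy)/L(b).$$
Any right-continuous subsequential limit $\varphi$ given by Helly's theorem satisfies $\nu(dy)=\varphi(y)\alpha y^{\alpha-1}dy$, and this determines it. Hence $\varphi_x\to\varphi$ at all continuity points in $(0,\infty)$. By (5.10), $\varphi(y)\le Ce^{-cy}$. Put $\varphi(0)=\varphi(0+)$ and $y_*=\sup\{y:\varphi(y)>0\}$.

Fix $s\in(0,y_*)$ and let $x'=x+sb(x)$, which is eventually below $\omega$. Then
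$$\frac{K(x')}{K(x)}\nu_{x'}(b\,dy)=\varphi_x(s+y)\frac{L(b\,dy)}{L(b)}\Rightarrow\varphi(s+y)\alpha y^{\alpha-1}dy .$$
Tightness holds here because these measures are dominated by $\nu_x(b\,\cdot)$. By convergence of types, $b(x')/b(x)\to\beta(s)\in(0,\infty)$. Comparing the right-continuous densities gives
$$\varphi(0)\varphi(s+\beta(s)y)=\varphi(s)\varphi(y),\qquad y\ge0 .$$

Let $\Psi(s)=\int_0^\infty y\varphi(s+y)\,dy$. The last equation gives $\Psi=c_2\beta^2\varphi$ and $-\Psi'=c_1\beta\varphi$ on $(0,y_*)$, with constants $c_1,c_2>0$. So $\varphi=c\Psi'^2/\Psi$ is continuous there, and $\Psi''=\varphi$. It follows that $\Psi/\Psi'$ is affine. Thus $\Psi$ is an exponential or a power of an affine function.

Now $\Psi(y_*)=0$ if $y_*<\infty$, and $\Psi$ decays exponentially otherwise. Also $\varphi$ is non-increasing. After multiplying $b$ by a constant, only two cases remain.

*Case 1: $\varphi(y)=Ce^{-y}$ and $\beta\equiv1$.* Then $M(x'+yb(x'))/M(x')\to e^{-y}$ for $y>-s$. By continuity of $b$, the points $x'$ cover a left neighbourhood of $\omega$. Since $s$ is arbitrary, (5.2) holds.

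*Case 2: $\varphi(y)=C(1-y)^\gamma\mathbf 1_{\{y<1\}}$ with $\gamma\ge0$, and $\beta(s)=1-s$.* Put $x_0=x$ and $x_{j+1}=x_j+b(x_j)/2$. As $x\uparrow\omega$, the ratios $b(x_{j+1})/b(x_j)$ tend to $1/2$ uniformly in $j$. Hence $x_j\uparrow x+(1+o(1))b(x)$ and $b(x_j)\to0$ as $j\to\infty$. Since $b$ is positive and continuous below $\omega$, the limit of $x_j$ is $\omega$. So $\omega<\infty$ and $b(x)\sim\omega-x$. The convergence $\varphi_x\to\varphi$ on $(0,1)$ now gives $M(\omega-\cdot)\in RV_\gamma$. $\square$

**Lemma 5.3.** *In case (b) of Lemma 5.1, $\Phi$ is regularly varying at infinity with a negative index.*

*Proof.* Put $Q(y)=P(\eta>y)$, so that $Q\le\Phi$.

**Step 1: the tails are comparable.** Choose $0<v_1<v_2$ with $c_0=P(v_1<V\le v_2)>0$, and let $q=1+v_2$. Then
$$\Phi(t)\ge H(t)\ge P(\xi>t,\eta>v_1t)\ge c_0\Phi(qt). \tag{5.11}$$
Call $t$ good if $\Phi(qt)\ge q^{-\rho-1}\Phi(t)$. At good points, $P_t(\eta>v_1t)\ge c_0q^{-\rho-1}$. Tightness in (5.1) then gives $b(t)\ge\varepsilon_0>0$ at all large good points. We may take $\varepsilon_0<\min(1,\limsup b)$.

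For fixed $k$ and all large $t$ with $b(t)\ge\varepsilon_0$, relations (5.4) and (5.11) give
$$\Phi(q^kt)\ge H(t)P_t\big(\eta/a(t)>q^k/\varepsilon_0\big)\ge c_1q^{-k\rho}\Phi(qt),$$
where $c_1$ does not depend on $k$. Fix $k\ge2$ with $c_1q^{-k\rho}>q^{-(k-1)(\rho+1)}$. Then one of $qt,\dots,q^{k-1}t$ is good.

By induction there are good points $t_j$ with $q\le t_{j+1}/t_j\le q^{k-1}$ and $\Phi(t_{j+1})\ge c\Phi(t_j)$. By monotonicity, $\Phi(qt)\ge c^2\Phi(t)$ for all large $t$. Using (5.11) again, we get
$$H\asymp Q\asymp\Phi,\qquad \liminf b(t)>0 .$$

**Step 2: $Q$ is regularly varying.** For $y\ge1$ and large $t$,
$$P(\eta>ya(t),\xi\le t)\le\Phi(ya(t))P(V>yb(t))\le\epsilon(y)Q(ya(t)),$$
where $\epsilon(y)\to0$ as $y\to\infty$. So for each large continuity point $y$ of $\nu$, all limit points of $Q(ya(t))/H(t)$ lie in
$$\big[\bar\nu(y),\ \bar\nu(y)/(1-\epsilon(y))\big]. \tag{5.12}$$
The function $a$ is continuous and tends to infinity. Apply (5.12) at $y$ and $ry$, and let $y\to\infty$. This shows that $Q(rs)/Q(s)$ has a positive limit as $s\to\infty$, for every $r>1$. Thus $Q$ is regularly varying, with index $-\gamma\le0$ say.

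By (5.12) again, $Q(a(t))/H(t)$ converges to a constant $c\in(0,\infty)$, and $y^\gamma\bar\nu(y)\to c$. Hence $\gamma>0$. After rescaling $a$ and $Z$, we may assume that $H(t)\sim Q(a(t))$. Since $H\asymp Q$, the function $b$ is eventually bounded away from both $0$ and $\infty$.

**Step 3: subsequential limits.** Every sequence tending to infinity has a subsequence $t_n$ along which $\Phi(t_ns)/Q(t_n)\to\bar\mu(s)$ at continuity points. Here $\mu$ is a measure on $(0,\infty)$ with $\bar\mu(s)\asymp s^{-\gamma}$ for all $s>0$.

Let $\mathfrak m$ be the product of $\mu$ and the law of $V$. Regard $(S,V)$ as its coordinates, and define $\xi,\eta$ as before. Put
$$H_0(t)=\mathfrak m(\xi>t),\qquad \beta(t)=H_0(t)^{-1/\gamma}/t .$$
Condition on $V$ and use bounded convergence, (5.1) and Step 2. For all $t,y>0$ outside a countable set, this gives $H(t_nt)/Q(t_n)\to H_0(t)$, $b(t_nt)\to\beta(t)$, and
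$$\mathfrak m(\eta>y)=y^{-\gamma},\qquad \mathfrak m(\xi>t,\eta\in\cdot)=H_0(t)\,P\big(H_0(t)^{-1/\gamma}Z\in\cdot\big). \tag{5.13}$$

In particular $\mathfrak m(\xi>t,\eta>0)=P(Z>0)H_0(t)$. So a jump of $H_0$ at $t$ would give $\mathfrak m(\xi=t,\eta>0)>0$. A product measure can charge the line $S=t(1+V)$ only through atoms. These would produce an atom of $\eta$ in $(0,\infty)$, contrary to (5.13). Hence $H_0$ is continuous, and the relations above hold for all $t,y>0$.

Let $U=H_0(\xi)^{-1/\gamma}$. Then $\xi=\tau(U)$ almost everywhere for an increasing function $\tau$, and $\mathfrak m(U>u,\eta\in\cdot)=u^{-\gamma}P(uZ\in\cdot)$. Thus the law of $(U,\eta)$ is homogeneous of order $-\gamma$. With $Y=\eta/U$, it follows that
$$\mathfrak m(U>u,Y\in\cdot)=u^{-\gamma}\kappa(\cdot)$$
for a probability measure $\kappa$. Moreover,
$$V=\beta(\xi)Y,\qquad S=\tau(U)+UY .$$

For $y>0$ the map $u\mapsto\tau(u)+uy$ has a Lipschitz inverse on its range. So $\mu(B)P(V>0)=\mathfrak m(S\in B,Y>0)=0$ for every Lebesgue null set $B$. Let $f$ be the density of $\mu$ with respect to $ds/s$. Then $H_0$ and $\beta$ are locally absolutely continuous.

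Put $e(t)=-tH_0'(t)$. Computing the law of $(\xi,V)$ in two ways gives, for almost all $t$,
$$f(t(1+v))\,P(V\in dv)=e(t)\,\kappa(dv/\beta(t)). \tag{5.14}$$

**Step 4: if $\beta$ has a global maximum or minimum at $1$, then $\beta$ is constant on $(0,1]$ or on $[1,\infty)$.** This is clear if $\beta$ is non-increasing, so suppose that it is not.

Then there is a set of positive measure on which $\beta'>0$ and (5.14) holds. On this set $e>0$, because $\beta'=-\beta/t$ wherever $e=0$. Its image under $\beta$ is not null, since an absolutely continuous function has zero derivative almost everywhere on the preimage of a null set.

If $B\subset(0,\infty)$ is null, Fubini's theorem gives $P(V\in cB)=0$ for almost all $c$. Choosing such a $c$ in that image, we get $\kappa(B)=0$ from (5.14). So $\kappa$ has a density $k$ on $(0,\infty)$. Since $V=\beta(\xi)Y$, the law of $V$ also has a density $\ell$ there. With $k_t(v)=k(v/\beta(t))/\beta(t)$, equation (5.14) becomes
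$$f(t(1+v))\ell(v)=e(t)k_t(v)\quad\text{for almost all }v>0 . \tag{5.15}$$

Dilations of a measurable function are continuous for local convergence in measure. So the left side of (5.15) and $k_t$ depend continuously on $t$ in this sense, and so do the indicators of their positivity sets. Since $k_t\ne0$, the function $e$ has a continuous version for which (5.15) holds for every $t$.

The set $\{e>0\}$ is open and non-empty. It is also closed, because equality of the two indicators passes to limits. Thus $e>0$ everywhere. Consequently $u\mapsto\tau(u)+uy$ is a $C^1$ diffeomorphism of $(0,\infty)$ for every $y\ge0$, and therefore $f>0$ almost everywhere.

Now (5.15) gives $\{\ell>0\}=\beta(t)\{k>0\}$ up to null sets, for every $t$. The range of $\beta$ contains an interval. So $\{\ell>0\}$ is invariant, up to null sets, under all dilations near 1, and hence under all dilations. It follows that $\ell>0$ almost everywhere.

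Because of the extremum, $\beta$ is not injective on any neighbourhood of 1. Choose $s_j<s_j'$, both tending to 1, with $\beta(s_j)=\beta(s_j')$, and put $r_j=s_j'/s_j$. By (5.15) there are constants $c_j$ such that $f(r_js)=c_jf(s)$ for almost all $s>s_j$. Integration gives $\bar\mu(r_js)=c_j\bar\mu(s)$ for $s\ge s_j$. Since $\bar\mu(s)\asymp s^{-\gamma}$, iteration forces $c_j=r_j^{-\gamma}$.

The continuous function $s^\gamma\bar\mu(s)$ thus has multiplicative periods $r_j\to1$ on $(s_j,\infty)$. It is therefore constant on $[1,\infty)$. So is $t^\gamma H_0(t)=t^\gamma E\bar\mu(t(1+V))$, and hence so is $\beta$.

**Step 5: conclusion.** Suppose that a limit in Step 3 has $\beta\equiv\beta_0$. Then $\xi=U/\beta_0$ and $S=U(1/\beta_0+Y)$, so $\bar\mu(s)=Cs^{-\gamma}$. From (5.13) and the definition of $\beta$,
$$C\,E\{(V/(1+V))^\gamma\}=1,\qquad \beta_0^{-\gamma}=C\,E\{(1+V)^{-\gamma}\}. \tag{5.16}$$
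Thus $C$ and $\beta_0$ do not depend on the subsequence.

Let $b^*$ be either $\limsup b$ or $\liminf b$, and apply Step 3 to a sequence with $b(t_n)\to b^*$. Then $\beta(1)=b^*$ is a global extremum. By Step 4, $\beta=b^*$ on a half-line. By a diagonal argument, choose $\lambda_n$ tending slowly to $0$ or $\infty$ in this half-line so that $t_n\lambda_n\to\infty$ and $b(t_n\lambda_nt)\to b^*$ for all rational $t>0$. Applying Step 3 to $t_n\lambda_n$ gives a limit with $\beta\equiv b^*$.

By (5.16), $\limsup b=\liminf b$. So $\beta$ is constant for every subsequential limit, and $\Phi(ts)/Q(t)\to Cs^{-\gamma}$ for all $s>0$. $\square$

**Proof of Theorem 4.1.** *Necessity.* Assume (5.1). In case (b) of Lemma 5.1, Lemma 5.3 gives the regular variation in c), and $Z\not\equiv0$ gives $P(0<W_p<1)>0$.

In case (a) we have $x_N=x_F$. Under $P_t$, both $\xi/t\to1$ and $V\to0$ in probability, so $\zeta/b(t)\Rightarrow Z$. Lemma 5.2, applied with the function $x\mapsto b(e^x)$, gives a) or b).

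*Sufficiency.* In case a), take $b=b(x)$ as in (5.2). For $s\ge0$ and $y\in(0,\infty]$,
$$\frac{P(\sigma-\zeta>x+sb,\ \zeta\le yb)}{M(x)L(b)}=\int_{[0,y]}\frac{M(x+b(s+v))}{M(x)}\frac{L(b\,dv)}{L(b)}\to e^{-s}\int_0^y\alpha v^{\alpha-1}e^{-v}dv .$$
Large $v$ contribute negligibly, by (5.3) and the Potter bound $L(bv)/L(b)\le Cv^{\alpha+1}$ for $v\ge1$. So, given $\sigma-\zeta>x$, the pair $(\zeta/b,(\sigma-\zeta-x)/b)$ converges to independent $Gamma(\alpha,1)$ and unit exponential variables. Take $x=p\ln u$ and $b=p/(uw(u))$, and recall that $T^p=N^p(e^\zeta-1)$. This yields
$$\big((h_0(u)T,\ w(u)(N-u))\mid N>u\big)\Rightarrow(\mathcal R_\alpha,\mathcal E), \tag{5.17}$$
with independent components.

In case b), take $b=\omega-x$. The ratio $M(x+bv)/M(x)$ is at most 1, vanishes for $v\ge1$, and tends to $(1-v)^\gamma$ for $0\le v<1$. Hence $\nu_x(b\,\cdot)\Rightarrow Beta(\alpha,\gamma+1)$. The claim follows because $x_F^p-u^p\sim x_F^pb$.

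In case c), bounded convergence gives
$$\frac{P(N>u,T>uy)}{\overline F(u)}\to E\{\min(W_p,W/y)^\gamma\},\qquad \frac{P(N>u)}{\overline F(u)}\to E\{W_p^\gamma\}.$$
The limit law is proper, and its tail is at least $cy^{-\gamma}$ for $y\ge1$. So it is non-degenerate.

Uniqueness follows from convergence of types. $\square$

**Proof of Theorem 3.1.** If (ii) holds, then (5.17) and the independence of $\mathbf U_I$ give (3.2), and hence (i).

If (i) holds, applying $\|A_{II}^{-1}\cdot\|_I$ gives (4.1) with $\mathcal R=\mathcal R_\alpha$. This variable is unbounded and its tail decays faster than every power, which excludes cases b) and c) of Theorem 4.1. So a) holds with some index $\alpha'$, and $h\sim ch_0$ with $\mathcal R_\alpha\overset d=c\mathcal R_{\alpha'}$. This forces $\alpha'=\alpha$ and $c=1$. $\square$

**Proof of Theorem 3.2.** The density of $\zeta$ is $k(z)=g(e^{-z/p})e^{-z/p}/p$. By (3.3), $k\in RV_{\alpha-1}$, and for each $\varepsilon>0$ we have $k(z)\le Ce^{Cz}$ on $[\varepsilon,\infty)$. Put
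$$\Delta(x)=\int_{(0,\infty)}k(z)P(\sigma\in x+dz),\qquad \rho_x(dz)=\frac{k(z)P(\sigma\in x+dz)}{\Delta(x)}\quad(z>0).$$
Then $\Delta$ is a density of $\sigma-\zeta$, and $\rho_x$ is the law of $\zeta$ given $\sigma-\zeta=x$. For $x=p\ln u$, the variable $T_u^p$ is distributed as $u^p(e^\zeta-1)$ under $\rho_x$. With $b(x)=p(uh(u))^{-p}$, statement (i) therefore says that $0<\Delta<\infty$ near $\omega$ and
$$b(x)\to0,\qquad \rho_x(b(x)\,\cdot)\Rightarrow Gamma(\alpha,1). \tag{5.18}$$

**Step 1: the role of (3.4).** Assume (5.2), with $b$ corresponding to $h_0$. By uniform convergence,
$$\frac{k(by)P(\sigma\in x+b\,dy)}{k(b)M(x)}\to y^{\alpha-1}e^{-y}dy\quad\text{vaguely on }(0,\infty). \tag{5.19}$$
No mass escapes to infinity. For $1\le y\le\varepsilon/b$ with $\varepsilon$ small, this follows from (5.3) and the bound $k(by)/k(b)\le2y^\alpha$. For the remaining range, (5.3) gives
$$\int_{z>\varepsilon}k(z)P(\sigma\in x+dz)\le C\sum_{j\ge0}e^{Cj}M(x+\varepsilon+j)\le CM(x+\varepsilon)=o(k(b)M(x)).$$

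Condition (3.4) says precisely that no mass in (5.19) escapes to $0$. Hence, under (5.2), it is equivalent to (i) with $h=h_0$. It remains to prove that (i) implies $F\in MDA(\Lambda,w)$ and $h\sim h_0$.

**Step 2: nearby levels.** Assume (5.18). Then
$$\frac{k(b)}{\Delta(x)}P(\sigma\in x+b\,dy)\to\frac{e^{-y}}{\Gamma(\alpha)}dy\quad\text{vaguely on }(0,\infty). \tag{5.20}$$
Take a sequence $x\to\omega$, and let $x'=x+s_xb(x)$ with $s_x\to s\in\mathbb R$. By (5.20), $x'<\omega$ eventually. Write $b'=b(x')$, $\Delta=\Delta(x)$ and $\Delta'=\Delta(x')$. Then
$$\frac{\Delta'}{\Delta}\rho_{x'}(b\,dy)\to\frac{y^{\alpha-1}e^{-s-y}}{\Gamma(\alpha)}dy\quad\text{vaguely on }(|s|,\infty). \tag{5.21}$$
In particular $\liminf\Delta'/\Delta>0$. Along subsequences there are three possibilities.

- If $b'/b\to\infty$, then $\rho_x([b'/2,3b'])\ge(1+o(1))(\Delta'/\Delta)\rho_{x'}([b',2b'])\ge c$. This contradicts tightness in (5.18).
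- If $b'/b$ has a positive finite limit, comparing densities in (5.21) shows that the limit is 1 and that $\Delta'/\Delta\to e^{-s}$.
- If $b'/b\to0$, then (5.21) forces $\Delta'/\Delta\to\infty$.

Taking $s=-1$, we obtain, for all $x$ near $\omega$,
$$\Delta(x-b(x))\ge2\Delta(x). \tag{5.22}$$

**Step 3: the third possibility does not occur when $s_x\ge0$.** By (5.20), $P(y+b(y)\le\sigma\le y+2b(y))\ge c\Delta(y)/k(b(y))$ for $y$ near $\omega$. Since $\alpha>0$, Potter's bounds give $k(z)/k(b)\ge b/(2z)$ for small $b\le z$. So there are $c_1,\delta>0$ such that, for $x$ near $\omega$ and $x<y<\min(x+\delta,\omega)$,
$$\Delta(x)\ge c_1\Delta(y)\min\Big(1,\frac{b(y)}{y-x}\Big). \tag{5.23}$$
We claim that for these $x$ and $y$,
$$\Delta(y)\le4\Delta(x)/c_1. \tag{5.24}$$

Suppose not, and put $y_0=y$ and $y_{j+1}=y_j-b(y_j)$. By induction, (5.22) and (5.23) give
$$y_j>x,\qquad \Delta(y_j)\ge2^j\Delta(y),\qquad b(y_j)\le2^{-j-2}(y_j-x).$$
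So $y_j$ decreases strictly to some $y_\infty>x$. Applying (5.23) to the pair $y_\infty,y_j$ gives $b(y_j)\le C2^{-j}(y_j-y_\infty)$ for large $j$. Thus $y_{j+1}-y_\infty\ge(1-C2^{-j})(y_j-y_\infty)$, which prevents $y_j\to y_\infty$. This contradiction proves (5.24).

**Step 4: reduction to Theorem 3.1.** By Steps 2 and 3, locally uniformly in $s\ge0$,
$$b(x+sb(x))/b(x)\to1,\qquad \Delta(x+sb(x))/\Delta(x)\to e^{-s}. \tag{5.25}$$
For $x$ near $\omega$, put $x_0=x$ and $x_{j+1}=x_j+b(x_j)$. Then $\Delta(x_j)\to0$, so (5.24) and the positivity of $\Delta$ imply $x_j\uparrow\omega$.

By (5.25), the integrals of $\Delta$ over consecutive intervals $[x_j,x_{j+1}]$ have ratio at most $1/2$. Also $x_j-x\sim jb(x)$ for fixed $j$. Hence $(\sigma-\zeta-x)/b(x)$ is tight given $\sigma-\zeta>x$.

The law $\nu_x$ is the average of $\rho_y$ over $y>x$ with weight $\Delta(y)$. So (5.18) and (5.25) give $\nu_x(b(x)\,\cdot)\Rightarrow Gamma(\alpha,1)$. Moreover $N/u\to1$ in probability given $N>u$, and therefore $(h(u)T\mid N>u)\Rightarrow\mathcal R_\alpha$. Theorem 3.1 now gives $F\in MDA(\Lambda,w)$ and $h\sim h_0$. $\square$
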